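# Geometric ergodicity of hybrid Metropolis samplers by comparison with a random walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roberts and Rosenthal (1998) proved geometric ergodicity of the random-scan Metropolis sampler under five conditions on a bounded, positive, $C^1$ target density $\pi$, for symmetric increment densities bounded below near zero. We give a short proof which uses only two of the five: that $|\nabla\log\pi|$ is bounded away from zero at infinity, and that the curvature of the contours of $\pi$ tends to zero there. The idea is that, far out in the tails, the displacement of the chain normal to the contours is dominated, path by path, by a random walk with negative drift.

## 1. Introduction.

A common way to sample from a density $\pi$ on $\mathbf R^k$ is to choose a coordinate at random and update it by a random-walk Metropolis step. The main theorem of Roberts and Rosenthal (1998, Theorem 5) says that this hybrid sampler is geometrically ergodic if $\pi$ has exponentially decreasing tails and asymptotically flat contours, and meets three further conditions. These are integrability of $\pi^{1-d}$, a bound on $\nabla\log|\nabla\log\pi|$, and an integral inequality comparing moves in opposite directions. (Their other theorem, on strongly uniformly ergodic components, is a separate short computation which we do not revisit.)

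Their proof adapts that of Roberts and Tweedie (1996), and shows that $\pi^{-d}$ decreases on average in a single step. To do so it splits the drift integral into two terms, treats normal and tangential coordinates separately, and distinguishes bounded from unbounded gradients. The three further conditions enter at these points.

Here we take several steps at once, and follow the *position* of the chain along the normal to the contours. Tangential moves do not change this quantity, and a steeper gradient only helps it to decrease. One comparison with a random walk therefore covers every case, and the three further conditions are not needed. The result is Theorem 3 below, which contains the theorem of Roberts and Rosenthal. The only Markov chain theorem we quote is the standard drift criterion.

The closest later work we know is Fort, Moulines, Roberts and Rosenthal (2003), on the same sampler. They replace curvature by conditions on ratios of $\pi$ along coordinate directions, and so cover targets which we do not. For exponential tails, however, they need the increments to be large relative to the decay length, a restriction absent from the 1998 theorem and from ours. Quantitative bounds for full-dimensional Metropolis chains, under bounds on derivatives of $\log\pi$, have recently been given by Power (2026) and by Andrieu and Power (2026).

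Several of our ingredients are borrowed. The drift function, and the passage to a subsequence with convergent normals, are as in Roberts and Rosenthal (1998). Lemmas 1 and 2 are versions of their Lemma 4 and of the first assertion of their Lemma 6, and are proved here in full. Identity (7) is essentially the one-dimensional calculation of Mengersen and Tweedie (1996). Drift over several steps is a familiar device; see Fort, Meyn, Moulines and Priouret (2008) for its use with Metropolis chains through fluid limits.

## 2. Preliminaries.

Throughout, $\pi$ is a bounded, positive, $C^1$ probability density on $\mathbf R^k$, and $U=-\log\pi$. The increment densities $q_1,\dots,q_k$ on $\mathbf R$ are symmetric, and for some $\epsilon_0,\delta>0$,

$$q_i(y)\ge\epsilon_0\qquad\text{for } |y|<\delta,\quad 1\le i\le k. \tag{1}$$

The kernel $P_i$ proposes a move from $x$ to $x+ye_i$, where $y\sim q_i$ and $e_i$ is the $i$th coordinate vector. It accepts with probability $\min\{1,\pi(x+ye_i)/\pi(x)\}$. The *random-scan hybrid sampler* is $P=\frac1k(P_1+\dots+P_k)$, and it has $\pi$ as a stationary distribution.

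We construct the chains from all starting points on one probability space. Let $Y_1,Y_2,\dots$ be independent copies of $ye_i$, where $i$ is uniform on $\{1,\dots,k\}$ and, given $i$, $y\sim q_i$. Let $E_1,E_2,\dots$ be independent standard exponential variables, independent of the $Y_t$. Put $X_0^x=x$ and

$$X_t^x=\begin{cases}X_{t-1}^x+Y_t,&\text{if } U(X_{t-1}^x+Y_t)-U(X_{t-1}^x)\le E_t,\\ X_{t-1}^x,&\text{otherwise.}\end{cases}$$

Since $\mathbf P(E_t\ge s)=\min\{1,e^{-s}\}$, this chain has kernel $P$. By construction,

$$U(X_m^x)-U(x)\le E_1+\dots+E_m. \tag{2}$$

A set $C$ is *small* for a kernel $K$ if, for some $N$, the measures $K^N(x,\cdot)$, $x\in C$, all dominate one non-zero measure. For $V\ge1$, write $\|\mu\|_V=\sup_{|f|\le V}|\mu(f)|$; this dominates the total variation norm. We shall use the following result (Meyn and Tweedie, 1993, Theorem 15.0.1).

**Drift criterion.** *Let $K$ be $\phi$-irreducible and aperiodic, with stationary distribution $\pi$. Suppose that $KV\le\gamma V+b\mathbf 1_C$ for a finite function $V\ge1$, a small set $C$, and constants $\gamma<1$, $b<\infty$. Then there are $M<\infty$ and $\rho<1$ such that $\|K^l(x,\cdot)-\pi\|_V\le MV(x)\rho^l$ for all $x$ and $l$.*

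**Lemma 1.** *For every $m\ge1$, the kernel $P^m$ is Lebesgue-irreducible and aperiodic, and all bounded sets are small for it.*

**Proof.** Let $C$ be a closed ball. Consider only those $N$-step paths from $C$ which update the coordinates in cyclic order, with increments in $(-\delta,\delta)$, and accept every proposal. They stay in a compact set, so their acceptance probabilities are all at least some $\alpha>0$. By (1),

$$P^N(x,dy)\ge(\alpha\epsilon_0/k)^N\prod_{i=1}^k h_{N_i}(y_i-x_i)\,dy,\qquad x\in C.$$

Here $N_i\ge\lfloor N/k\rfloor$ counts the updates of coordinate $i$, and $h_l$ is the $l$-fold convolution of $\mathbf 1_{(-\delta,\delta)}$. For $l\ge2$, $h_l$ is continuous and positive on $(-l\delta,l\delta)$. So for every sufficiently large $N$ there is $\eta_N>0$ with $P^N(x,dy)\ge\eta_N\mathbf 1_C(y)\,dy$ for all $x\in C$. As $C$ is arbitrary, all three assertions follow. ∎

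## 3. Asymptotically flat contours.

Our first condition on the target is that, for some $c>0$,

$$\liminf_{|x|\to\infty}|\nabla U(x)|>c. \tag{3}$$

Outside a bounded set, the *contours* (level sets) of $U$ are then hypersurfaces with continuous unit normal $\mathbf n=\nabla U/|\nabla U|$.

Let $\kappa(x)$ be the greatest curvature at $x$ of a geodesic of the contour through $x$, that is, the largest absolute principal curvature. Like Roberts and Rosenthal, we suppose that the contours are smooth enough for this to be defined when $|x|$ is large, and that

$$\lim_{|x|\to\infty}\kappa(x)=0. \tag{4}$$

(When $k=1$ this is vacuous.) We use $\kappa$ only through the fact that the derivative of $\mathbf n$ at $x$, in any unit direction tangent to the contour, has length at most $\kappa(x)$.

Thus $\mathbf n$ varies slowly *along* each contour. It also varies slowly *across* contours, because, as Roberts and Rosenthal observed, nearly flat contours which are not nearly parallel would have to cross. We make this precise by finding two points where the contours are almost closest, using a penalty in the manner of Ekeland (1974).

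**Lemma 2.** *Under (3) and (4), for every $L<\infty$,*

$$\lim_{|x|\to\infty}\ \sup_{|z-x|\le L}|\mathbf n(z)-\mathbf n(x)|=0 .$$

**Proof.** By the triangle inequality it is enough to take $L=1$. Let $0<\epsilon<1/7$. Take $|x|$ so large that $\mathbf n$ is defined and $\kappa\le\epsilon^2$ on the closed ball $B$ with centre $x$ and radius $2/\epsilon$. Given $z$ with $|z-x|\le1$, let $S$ and $S'$ be the contours through $x$ and $z$. Let $(p,p')$ minimise

$$|p-p'|+g_x(p)+g_z(p'),\qquad\text{where}\quad g_x(p)=\epsilon|p-x|+\epsilon^{-1}|\mathbf n(p)-\mathbf n(x)|,$$

over the compact set $(S\cap B)\times(S'\cap B)$. The value at $(x,z)$ is at most $1$. Hence $p$ and $p'$ are interior to $B$, and

$$|\mathbf n(p)-\mathbf n(x)|+|\mathbf n(p')-\mathbf n(z)|\le\epsilon .$$

Suppose that $p\ne p'$, and put $w=(p-p')/|p-p'|$. If $p$ moves along $S$ with unit velocity $v$, then $|p-p'|$ changes at rate $w\cdot v$, while $g_x(p)$ increases at rate at most $\epsilon+\epsilon^{-1}\kappa(p)\le2\epsilon$. By minimality, $w\cdot v\ge-2\epsilon$ for every unit tangent vector $v$. So the tangential component of $w$ has length at most $2\epsilon$, and $w$ lies within $3\epsilon$ of one of $\pm\mathbf n(p)$. The same argument applies at $p'$.

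Therefore $\mathbf n(p')$ lies within $6\epsilon$ of one of $\pm\mathbf n(p)$, and this is trivially true if $p=p'$. It follows that $\mathbf n(z)$ lies within $7\epsilon$ of one of $\pm\mathbf n(x)$. Since $7\epsilon<1$ and $\mathbf n$ is continuous on the connected set $\{z:|z-x|\le1\}$, the sign is always $+$. ∎

We need just one consequence. Suppose that $|x_j|\to\infty$ and $\mathbf n(x_j)\to a$. Then for any fixed $p,p'\in\mathbf R^k$ with $a\cdot(p'-p)>0$,

$$U(x_j+p')-U(x_j+p)\ge c\,a\cdot(p'-p)\qquad\text{for all large } j. \tag{5}$$

Indeed, by the mean value theorem the left side equals $|\nabla U(z_j)|\,\mathbf n(z_j)\cdot(p'-p)$ for some $z_j$ at bounded distance from $x_j$. Lemma 2 gives $\mathbf n(z_j)\to a$, and (3) then gives (5).

## 4. Geometric ergodicity.

**Theorem 3.** *Let $\pi$ be a bounded, positive, $C^1$ density satisfying (3) and (4), and let the $q_i$ be symmetric and satisfy (1). Then the random-scan hybrid sampler $P$ is geometrically ergodic. More precisely, for each sufficiently small $d>0$, with $V=(\sup\pi/\pi)^d$, there are $M<\infty$ and $\rho<1$ such that*

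$$\|P^N(x,\cdot)-\pi\|_V\le MV(x)\rho^N,\qquad x\in\mathbf R^k,\quad N\ge0 .$$

The proof rests on the following estimate, which says that a chain started far out is very likely to decrease $U$.

**Proposition 4.** *Under the hypotheses of Theorem 3, there is $\lambda\in(0,1)$ such that, for every $m\ge1$,*

$$\limsup_{|x|\to\infty}\ \mathbf P\big(U(X_m^x)>U(x)-1\big)\le2\lambda^m. \tag{6}$$

**Proof.** For a unit vector $a$, define

$$Z_t=c\,a\cdot Y_t,\qquad \xi_t=Z_t\mathbf 1\{Z_t\le E_t\}.$$

The $\xi_t$ are independent and identically distributed. (They are the steps of a Metropolis chain on the line in a linear potential of slope $1$.) By symmetry, given $|Z_1|=z$, the mean of $e^{\xi_1/2}$ is

$$\tfrac12e^{-z/2}+\tfrac12\big(e^{-z}e^{z/2}+1-e^{-z}\big)=1-\tfrac12\big(1-e^{-z/2}\big)^2. \tag{7}$$

Hence $\mathbf Ee^{\xi_1/2}$ is continuous in $a$. It is less than $1$, since $a\cdot Y_1\ne0$ with probability at least $1/k$. Let $\lambda<1$ be its maximum over the unit sphere. By Markov's inequality, for every $a$,

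$$\mathbf P(\xi_1+\dots+\xi_m>-1)\le e^{1/2}\lambda^m\le2\lambda^m. \tag{8}$$

Now fix $m$, and choose points $x_j$ with $|x_j|\to\infty$ along which the upper limit in (6) is attained. Passing to a subsequence, assume that $\mathbf n(x_j)\to a$, and use this $a$ to define $Z_t$ and $\xi_t$.

Fix the values of $Y_1,E_1,\dots,Y_m,E_m$. Up to time $m$, every state and proposal of the chain started at $x_j$ lies in $x_j+F$, where $F$ is the set of sums of subsets of $Y_1,\dots,Y_m$. This set is finite and does not depend on $j$. So for all large $j$, the inequality in (5) holds simultaneously for all $p,p'\in F$ with $a\cdot(p'-p)>0$. For such $j$, put $W_t=c\,a\cdot(X_t^{x_j}-x_j)$. Then $W_t-W_{t-1}\le\xi_t$ for $1\le t\le m$:

- If $Z_t<0$, the proposal lowers $U$ and is accepted, so $W_t-W_{t-1}=Z_t=\xi_t$.
- If $Z_t>E_t$, the proposal raises $U$ by at least $Z_t$ and is rejected, so $W_t-W_{t-1}=0=\xi_t$.
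- If $0\le Z_t\le E_t$, then $W_t-W_{t-1}$ is $0$ or $Z_t$, while $\xi_t=Z_t$.

Consequently, if $\xi_1+\dots+\xi_m\le-1$, then $W_m\le-1$. Applying (5) with $p=X_m^{x_j}-x_j$ and $p'=0$, we get $U(x_j)-U(X_m^{x_j})\ge-W_m\ge1$. We have shown that, for every outcome,

$$\limsup_{j\to\infty}\mathbf 1\{U(X_m^{x_j})>U(x_j)-1\}\le\mathbf 1\{\xi_1+\dots+\xi_m>-1\}.$$

Fatou's lemma and (8) now give (6). ∎

**Proof of Theorem 3.** Take any $d>0$ with $1-2d>\lambda$. Note that $V\ge1$, that $V$ is proportional to $e^{dU}$, and that $\mathbf Ee^{sE_1}=(1-s)^{-1}$ for $s<1$.

Let $A_x$ be the event in (6). The ratio $V(X_m^x)/V(x)$ is at most $e^{-d}$ off $A_x$, and by (2) it is always at most $e^{d(E_1+\dots+E_m)}$. By the Cauchy–Schwarz inequality,

$$\frac{P^mV(x)}{V(x)}\le e^{-d}+(1-2d)^{-m/2}\,\mathbf P(A_x)^{1/2}.$$

Proposition 4 therefore gives

$$\limsup_{|x|\to\infty}\frac{P^mV(x)}{V(x)}\le e^{-d}+\sqrt2\left(\frac{\lambda}{1-2d}\right)^{m/2}.$$

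Fix $m$ so large that the right side is less than $1$. By (2) again,

$$P^rV\le(1-d)^{-r}V,\qquad r\ge0, \tag{9}$$

so $P^mV$ is bounded on bounded sets. Hence $P^mV\le\gamma V+b\mathbf 1_C$ for some $\gamma<1$, $b<\infty$ and ball $C$. By Lemma 1, the drift criterion applies to $K=P^m$.

Finally, write $N=ml+r$ with $0\le r<m$. By (9) and the stationarity of $\pi$,

$$\|P^N(x,\cdot)-\pi\|_V\le(1-d)^{-m}\,\|K^l(x,\cdot)-\pi\|_V ,$$

and the theorem follows. ∎

**Remark.** Proposition 4 uses only that $Y_1$ is symmetric and is not concentrated on a hyperplane through the origin. The coordinate structure is otherwise used only in Lemma 1. The same proof therefore gives Theorem 3, under the same conditions on $\pi$, for any fixed positive selection probabilities. It also applies to the full-dimensional Metropolis algorithm with a symmetric increment density bounded below near the origin; in Lemma 1 one then convolves indicators of a cube.
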